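\documentclass[oneside,a4paper,12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\ }
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Sharp bounds on optimal dividend thresholds in a diffusion model
with financing and regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm whose surplus is a regime-switching diffusion pays dividends at a
bounded rate and raises costly capital to stay solvent. We ask how high its
optimal dividend thresholds can be, given the barriers it would use if each
regime lasted forever. The largest of these barriers is not an upper bound, but
their sum is. This holds for all transition rates and all caps on the dividend
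rate, for Brownian regimes and for general diffusions under a monotonicity
condition, and the sum cannot be replaced by any smaller number. For $N$
Brownian regimes whose squared Sharpe ratios are at most $H$ times their
discount rates, the worst ratio of the highest threshold to the highest barrier
is $N(1-(\log H)^{-1/N})+O(1)$, uniformly in $N$ and $H$. We also characterize
the Brownian regimes for which the largest barrier is always an upper bound,
and show that no bound exists for general surplus-dependent volatility.
\end{abstract}

\section{Introduction}
A firm that must cover every deficit with costly capital keeps a cash buffer
and distributes only what lies above it. \cite{SLG} finds the optimal buffer for
a general diffusion, and \cite{LZ} treats the Brownian model in which the firm
may also choose ruin. \cite{GMRR} solves a general diffusion problem with
capital injections and absolutely continuous dividends. In these models the
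buffer is the root of one scalar equation.

The problem is less explicit when the coefficients depend on a Markov
environment. Without capital injections, \cite{SC} and \cite{JP} establish the
optimality of regime-dependent payout levels for Brownian regimes. \cite{ZY}
proves that regime-dependent thresholds are optimal for general diffusions with
capital injections and a capped dividend rate. Models with jumps are solved in
\cite{NPY} and \cite{MNPY}. \cite{Noba} allows a general modulating process
and, for periodic dividends, characterizes the optimal barriers through Laplace
transforms of hitting times. In all these works the payout levels are defined
implicitly and depend on the whole law of the environment.

Less is known about where the levels lie. The closest result is Proposition 2.1
of \cite{JP}. It bounds the value function, in the model without injections, by
the values in two artificial regimes built from the extreme ratios of drift and
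discount rate to variance. The same paper compares the barriers with their
one-regime counterparts numerically. \cite{FY} and \cite{AS} compare policies
with and without switching in two-regime problems of extraction, stopping and
impulse control. To our knowledge, no bound on the dividend thresholds in terms
of the one-regime barriers alone has been given.

Here we find the best such bound in the model of \cite{ZY}. Let $b_i$ be the
optimal threshold in regime $i$, and let $a_j$ be the optimal barrier of a firm
that stays in regime $j$ forever. One might expect that a firm never needs more
cash than it would need if the most demanding regime were permanent. This is
false. The buffers of different regimes can stack on top of each other, and the
correct inequality is
\[
\max_i b_i\le a_1+\dots+a_N .
\]
We prove it for a class of diffusions that includes Brownian regimes with or
without interest on the surplus, and show that it is sharp for all values of
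$a_1,\dots,a_N$. For Brownian regimes we then determine, up to an additive
constant, how many buffers can stack when the Sharpe ratios are bounded. We
also give a necessary and sufficient condition for stacking never to occur.

Section 2 describes the model and the one-regime barriers. Section 3 develops
an auxiliary problem that does not involve the transition rates, together with
tools for lower bounds. The main results are in Section 4, and Section 5
concludes. All proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec2}
Let $W$ be a standard Brownian motion and $\xi$ an independent Markov chain on
$\mathcal S=\{1,\dots,N\}$ with generator $Q=(q_{ij})$. Write $q_i=-q_{ii}$.
Regime $i$ has a discount rate $\delta_i>0$, a drift $\mu_i$ and a volatility
$\sigma_i>0$. We assume throughout that $\mu_i$ and $\sigma_i$ are Lipschitz and
continuously differentiable on $[0,\infty)$, that $\mu_i$ is concave, and that
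$\mu_i(0)\ge0$ and $\mu_i'<\delta_i$. A regime is \emph{Brownian} if $\mu_i$ and
$\sigma_i$ are constant.

The firm chooses an adapted dividend rate $l_t\in[0,\bar l]$ and an adapted
nondecreasing c\`adl\`ag injection process $C$ so that the surplus
\[
\dif X_t=(\mu_{\xi_t}(X_t)-l_t)\dif t+\sigma_{\xi_t}(X_t)\dif W_t+\dif C_t
\]
stays nonnegative. For proportional costs $c\in[0,1)$ and $d\ge0$, not both
zero, the value function is
\[
V(x,i)=\sup\mathrm E_{(x,i)}\int_0^\infty e^{-\int_0^t\delta_{\xi_s}\dif s}
\Big(\frac{l_t}{1+d}\dif t-\frac{\dif C_t}{1-c}\Big).
\]
Put $k=(1+d)/(1-c)>1$ and $K=\log k$. We use the following result. In the arXiv
numbering of its source, it is Theorems 4.1 and 4.2 combined with Lemma 3.3 and
Corollary 3.4.

\begin{Theorem}[\citealp{ZY}]\label{ZYthm}
Each $V(\cdot,i)$ is bounded, nondecreasing, concave and twice continuously
differentiable on $[0,\infty)$. It satisfies $V'(0,i)=1/(1-c)$ and
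\begin{equation}\label{hjb}
\frac{\sigma_i^2}{2}V''(\cdot,i)+\mu_iV'(\cdot,i)-\delta_iV(\cdot,i)
+\sum_jq_{ij}V(\cdot,j)+\bar l\Big(\frac1{1+d}-V'(\cdot,i)\Big)^+=0 .
\end{equation}
There are $b_i\in(0,\infty)$ with $V'(b_i,i)=1/(1+d)$ such that it is optimal to
pay at the rate $\bar lI\{X_t\ge b_{\xi_t}\}$ and to inject capital only to
reflect $X$ at $0$.
\end{Theorem}

The source also assumes that the equation
$\frac12\sigma_i^2g''+(\mu_i-\bar l)g'-(\delta_i+q_i)g+f=0$ has a bounded
solution for every prescribed $g(0)$ and for certain bounded continuous $f$.
This is automatic. The solutions on $[0,n]$ with $g(n)=0$ are uniformly bounded
by the maximum principle, so a subsequence converges.

As in \cite{KS}, we work with the marginal value of cash. The function
$u_i=(1+d)V'(\cdot,i)$ is nonincreasing, with $u_i(0)=k$ and $u_i(\infty)=0$.

\begin{Lemma}\label{unique}
The threshold $b_i$ is the only solution of $u_i(x)=1$.
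\end{Lemma}

Define the following functions of $x$, where $j\ne i$:
\[
r_i=\frac{2(\delta_i-\mu_i')}{\sigma_i^2}>0,\quad
m_i=\frac{2(\mu_i+\sigma_i\sigma_i')}{\sigma_i^2},\quad
\ell_i=\frac{2\bar l}{\sigma_i^2},\quad
\theta_{ij}=\frac{2q_{ij}}{\sigma_i^2},\quad
\theta_i=\frac{2q_i}{\sigma_i^2}.
\]
By \eqref{hjb}, $u_i$ is $C^1$ on $[0,\infty)$ and $C^2$ on each side of $b_i$,
and
\begin{equation}\label{ode}
u_i''+(m_i-\ell_iI\{x>b_i\})u_i'-r_iu_i+\sum_{j\ne i}\theta_{ij}(u_j-u_i)=0,
\qquad x\ne b_i.
\end{equation}

\begin{Definition}
The \emph{stand-alone barrier} $a_j$ of regime $j$ is the number $a>0$ for which
the solution of
\begin{equation}\label{alone}
\phi''+m_j\phi'-r_j\phi=0,\qquad \phi(a)=1,\quad\phi'(a)=0,
\end{equation}
satisfies $\phi(0)=k$. We write $\phi_j$ for this solution on $[0,a_j]$,
extended by $1$ on $(a_j,\infty)$. If there is no such $a$, we set $a_j=\infty$.
\end{Definition}

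These are the smooth-fit conditions for the optimal barrier when regime $j$ is
permanent and dividends are unrestricted \citep{SLG}. There is at most one such
$a$. Indeed, $-\phi'/\phi$ is positive on $[0,a)$ and solves a Riccati equation
whose solutions cannot cross, so $\phi(0)$ is strictly increasing in $a$. Note
that $a_j$ depends on neither $Q$ nor $\bar l$. We write $b_j^\circ$ for the
optimal threshold when regime $j$ is permanent and the cap $\bar l$ is kept.

\section{An Auxiliary Problem}\label{sec3}
Let $F_j(x,p)=r_j(x)+m_j(x)p-p^2$. Then $v_j=\log\phi_j$ satisfies
$v_j''=F_j(x,-v_j')$ on $[0,a_j]$, and
\begin{equation}\label{scale}
F_j(x,\gamma p)-\gamma F_j(x,p)=(1-\gamma)(r_j(x)+\gamma p^2)>0,
\qquad 0<\gamma<1.
\end{equation}
In the regime that values cash most, the switching terms in \eqref{ode} have a
definite sign. This gives an inequality free of $Q$ and $\bar l$.

\begin{Lemma}\label{key}
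If $y>0$ and $u_i(y)=\max_ju_j(y)>1$, then at $y$
\[
u_i''\ge r_iu_i-m_iu_i',\qquad\text{that is,}\qquad
(\log u_i)''\ge F_i\big(y,-(\log u_i)'\big).
\]
\end{Lemma}

From here through Lemma \ref{loglog}, all regimes are Brownian. Then
$F_j(p)=(\lambda_j-p)(\nu_j+p)$, where
\[
\lambda_j=\frac{\mu_j+\sqrt{\mu_j^2+2\delta_j\sigma_j^2}}{\sigma_j^2},\qquad
\lambda_j-\nu_j=m_j,\qquad \lambda_j\nu_j=r_j .
\]
Let $\rho_j\in(0,\lambda_j)$ be the positive root of $F_j(\rho)=\ell_j\rho$. Put
$\rho_*=\min_j\rho_j$, $\lambda_*=\min_j\lambda_j$ and $F=\min_jF_j$.

\begin{Definition}
For $0\le\rho<\lambda_*$, let $p$ be the strictly increasing solution of
$p'=F(p)$, $p(0)=\rho$, and define $B(\rho)$ by
$\int_0^{B(\rho)}p(y)\dif y=K$. For $0\le\rho<\lambda_j$, define $B_j(\rho)$ in
the same way with $F_j$ in place of $F$.
\end{Definition}

Taking the minimum over $j$ amounts to treating the regime as a control.
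\cite{JP} uses this device for the value function, and we apply it to the
marginal value. The functions $B$ and $B_j$ are decreasing. With one regime we
have $u_j(x)=e^{-\rho_j(x-b_j^\circ)}$ above the threshold. Following the
logarithmic derivatives downwards from $a_j$ and from $b_j^\circ$ gives
\begin{equation}\label{Bj}
a_j=B_j(0),\qquad b_j^\circ=B_j(\rho_j).
\end{equation}
In particular, $b_j^\circ$ increases to $a_j$ as $\bar l\to\infty$.

\begin{Lemma}\label{envelope}
For every $Q$ and $\bar l$, $\max_ib_i\le B(\rho_*)\le B(0)$.
\end{Lemma}

\begin{Lemma}\label{split}
(i) $B(\rho)\le\sum_jB_j(\rho)$ for $0\le\rho<\lambda_*$.
(ii) $\rho B_j(\rho)$ is nondecreasing on $(0,\lambda_j)$.
\end{Lemma}

Put $\Phi_N(L)=N(1-e^{-L/N})$ for $L\ge0$. This function is increasing, concave
and $1$-Lipschitz, and $\Phi_N(L)\le\min\{N,L\}$.

\begin{Lemma}\label{loglog}
If $H\ge e$ and $\mu_j^2\le H\delta_j\sigma_j^2$ for all $j$, then
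\[
B(0)\le\big(\Phi_N(\log\log H)+4\big)\max_ja_j .
\]
\end{Lemma}

The chain $\xi$ cannot react to the surplus as a control can, so lower bounds
need a separate argument. We return to general coefficients, fix all data except
$\bar l$, and put $w_i=u_i-1$. Write $w_i\succeq f$ if
\[
\liminf_{\bar l\to\infty}\ \inf_{[0,R]}(w_i-f)\ge0\qquad\text{for every }R>0,
\]
and let $\underline w_i(x)=\liminf_{\bar l\to\infty}w_i(x)$. If
$\underline w_i(x)>0$, then $b_i>x$ for all large $\bar l$.

\begin{Lemma}\label{lower}
(i) $w_i\succeq0$ for every $i$.

(ii) Suppose $w_j\succeq f_j$ for $j\ne i$. Let $g$ be $C^1$ and piecewise $C^2$
on $[0,R]$, with $g(0)\le k-1$, $g(R)\le0$ and, except at finitely many points,
\begin{equation}\label{sub}
g''+m_ig'-(r_i+\theta_i)g+\sum_{j\ne i}\theta_{ij}f_j\ge r_i .
\end{equation}
Then $w_i\succeq g$, where $g$ is extended by $0$ on $(R,\infty)$.

(iii) Let $a_i<\infty$ and $\epsilon>0$. If $q_i$ is below a positive number
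that depends only on $\mu_i,\sigma_i,\delta_i,k$ and $\epsilon$, then
$w_i\succeq\phi_i-1-\epsilon$.
\end{Lemma}

\begin{Lemma}\label{relay}
Let regime $i$ be Brownian, with $m_i\ge2$, $r_i\le\frac12$,
$\theta_i\le\frac32$ and $\theta_{ij}=1$ for some $j\neq i$. Then for
$z,t\ge0$,
\[
\underline w_i(z+t)\ge\underline w_j(z)\,\frac{e^{-(m_i+1)t}}{(m_i+2)^2}-r_i .
\]
\end{Lemma}

Lemma \ref{relay} explains why buffers stack. If $m_i$ is large and $a_i$ is
fixed, then $r_i$ is of order $m_i^2e^{-m_ia_i}$. In such a regime a fall in the
surplus is very unlikely, but holding cash costs very little. The firm therefore
keeps almost its full buffer $a_i$ above any level $z$ at which the next regime
values cash above par.

\section{The Comparison Results}\label{sec4}
The first theorem uses the following condition.

\medskip\noindent\textbf{Condition M}: The functions $r_j$ and $m_j$ are
nondecreasing for every $j$.

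\medskip
By the concavity of the drifts, Condition M holds whenever the volatilities are
constant and the drifts are nondecreasing.

\begin{Theorem}\label{sum}
Let $Q$ and $\bar l$ be arbitrary.

(i) Under Condition M, $\max_ib_i\le\sum_ja_j$. More generally,
\[
\max_ib_i\le z+\sum_{j:\,b_j>z}a_j\qquad\text{for every }z\ge0 .
\]

(ii) If the volatilities are constant and $k<2$, then, whether or not the drifts
are monotone, $\max_ib_i\le(2-k)^{-1/2}\sum_ja_j$.
\end{Theorem}

The stand-alone barriers imply no better upper bound than their sum, and no
positive lower bound.

\begin{Theorem}\label{sharp}
Fix the costs, the discount rates, positive numbers $a_1,\dots,a_N$ and
$\epsilon>0$. Each of the following can be achieved by Brownian regimes with
positive drifts and stand-alone barriers $a_1,\dots,a_N$, and a generator with
positive off-diagonal entries:

(i) $b_n>a_1+\dots+a_n-\epsilon$ for every $n\le N$ and all large $\bar l$;

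(ii) $\max_ib_i<\epsilon$, for any given $\bar l$, provided that $N\ge2$.
\end{Theorem}

The regimes in (i) have rapidly growing Sharpe ratios, and the next theorem
quantifies what this growth buys. Fix the costs. Let $\Gamma(N,H)$ be the
supremum of $\max_ib_i/\max_ja_j$ over all $Q$, all $\bar l$ and all families of
$N$ Brownian regimes with $\mu_j^2/\sigma_j^2\le H\delta_j$.

\begin{Theorem}\label{law}
There is a constant $A_k$, depending only on $k$, such that for all $N\ge1$ and
$H\ge e$,
\[
-A_k\le\Gamma(N,H)-N\Big(1-(\log H)^{-1/N}\Big)\le4 .
\]
\end{Theorem}

Thus $\sup_N\Gamma(N,H)=\log\log H+O(1)$, whereas $\sup_H\Gamma(N,H)=N$ by
Theorems \ref{sum} and \ref{sharp}. To multiply the largest buffer by $n$, one
needs Sharpe ratios that are doubly exponential in $n$ relative to the discount
rates. Merely exceeding the largest buffer needs no extreme parameters.

\begin{Theorem}\label{iff}
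For a given family of Brownian regimes, the following are equivalent.

(a) $\max_ib_i\le\max_ja_j$ for all $Q$, $\bar l$, $c$ and $d$.

(b) One regime has the largest stand-alone barrier for all $k>1$.

(c) One regime minimizes both $\delta_j/\sigma_j^2$ and $\lambda_j$.
\end{Theorem}

Property (c) holds if only one of the three parameters $\mu$, $\sigma$, $\delta$
varies across regimes. Experiments in which the regimes differ in a single
parameter therefore cannot reveal stacking.

One may also compare with the one-regime thresholds under the same cap. The sum
then has to be weighted.

\begin{Theorem}\label{cap}
For Brownian regimes and every $Q$ and $\bar l$,
\[
\max_ib_i\le\sum_j\min\Big\{a_j,\ \frac{\rho_j}{\rho_*}\,b_j^\circ\Big\}.
\]
The weights $\rho_j/\rho_*$ cannot be replaced by a constant: for any fixed
costs, $\max_ib_i/\sum_jb_j^\circ$ is unbounded over Brownian models with two
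regimes and a common discount rate.
\end{Theorem}

Finally, some restriction on the volatilities is needed in Theorem \ref{sum}.

\begin{Theorem}\label{none}
For any costs and any $R>3$, there is a model as in Section \ref{sec2} with two
regimes, zero drifts, a common discount rate and bounded smooth volatilities, in
which $a_1=4$, $a_2=1$ and $b_2>R-1$.
\end{Theorem}

\section{Conclusion}
Under regime switching, the buffer for the most demanding permanent regime can
be too small by a factor arbitrarily close to the number of regimes. Under
Condition M the sum of the stand-alone buffers is always enough, and this bound
needs no knowledge of the transition rates. For Brownian regimes the worst
factor grows only like the iterated logarithm of the normalized Sharpe ratio. We
do not claim that the constant in Theorem \ref{sum}(ii) is optimal, and we have
not determined the joint range of the vector $(b_1,\dots,b_N)$.

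\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX}
\subsection*{A.1 \ Proofs for Sections \ref{sec2} and \ref{sec3}}

\pf{Lemma \ref{unique}}
Otherwise $u_i=1$ on an open interval. Let $J$ be the set of regimes $j$ for
which $u_j$ is constant on this interval. For $j\in J$, differentiating
\eqref{hjb} there gives
\[
(\delta_j+q_j-\mu_j')u_j=\sum_{n\ne j}q_{jn}u_n .
\]
The left side is nondecreasing and each term on the right is nonincreasing.
Hence $n\in J$ whenever $q_{jn}>0$. For the $j\in J$ with the largest constant
$u_j\ge1$, we obtain $(\delta_j-\mu_j')u_j\le0$, a contradiction. \done

\pf{Lemma \ref{key}}
We have $y<b_i$, and the sum in \eqref{ode} is nonpositive at $y$. \done

\pf{Lemma \ref{envelope}}
Let $b=b_n=\max_ib_i$, $\rho=\rho_*$ and $\chi(x)=e^{-\rho(x-b)}$. Since
$\rho\le\rho_i$,
\[
\chi''+(m_i-\ell_i)\chi'-r_i\chi=-(F_i(\rho)-\ell_i\rho)\chi\le0 .
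\]
Hence $\Delta_i=u_i-\chi$ satisfies
\[
\Delta_i''+(m_i-\ell_i)\Delta_i'-r_i\Delta_i
+\sum_{j\ne i}\theta_{ij}(\Delta_j-\Delta_i)\ge0\qquad\text{on }(b,\infty).
\]
This excludes a positive maximum over $(x,i)$ with $x>b$. As $\Delta_i(b)\le0$
and $\Delta_i(\infty)=0$, we get $u_i\le\chi$ on $[b,\infty)$. In particular
$u_n'(b)\le-\rho$.

Suppose $b>B(\rho)$. Let $p'=F(p)$, $p(0)=\rho$, and
$v(x)=\int_0^{b-x}p(y)\dif y$. Then $\gamma=K/v(0)<1$. On $[0,b]\times\mathcal S$
consider
\[
\Psi(x,i)=\log u_i(x)-\gamma v(x),
\]
with the convention $\log0=-\infty$. We have $\Psi(0,i)=0$,
$\Psi(b,i)\le0=\Psi(b,n)$ and $\partial_x\Psi(b,n)\le-(1-\gamma)\rho<0$. So
$\Psi$ has a positive maximum at some $(x,i)$ with $0<x<b$. There
$u_i(x)=\max_ju_j(x)>1$. With $z=p(b-x)$, the first-order condition is
$-(\log u_i)'(x)=\gamma z$. The second-order condition and Lemma \ref{key} give
\[
F_i(\gamma z)\le\gamma F(z)\le\gamma F_i(z),
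\]
contrary to \eqref{scale}. Finally, $B(\rho_*)\le B(0)$ because $B$ is
decreasing. \done

\pf{Lemma \ref{split}}
(i) The functions $F_j(z)+z^2$ are affine. So $[0,\lambda_*)$ splits into at most
$N$ intervals, on each of which $F$ equals one $F_j$, with no index used twice.
Since $p$ is increasing, $[0,B(\rho)]$ splits accordingly. On the piece belonging
to $j$, the function $p$ solves $p'=F_j(p)$, starts from a value at least $\rho$,
and has integral at most $K$. That piece therefore has length at most
$B_j(\rho)$.

(ii) Let $0<\gamma<1$, and let $p$ and $\tilde p$ solve $p'=F_j(p)$ from $\rho$
and $\gamma\rho$ respectively. By \eqref{scale}, $\gamma p$ is a subsolution, so
$\tilde p\ge\gamma p$. With $T=B_j(\rho)$, the monotonicity of $p$ gives
\[
\int_0^{T/\gamma}\tilde p\ \ge\ \gamma\int_0^{T/\gamma}p\ \ge\ \int_0^Tp=K .
\]
Hence $\gamma B_j(\gamma\rho)\le B_j(\rho)$. \done

\pf{Lemma \ref{loglog}}
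Put $a=\max_ja_j$ and $\hat p=K/a$. Let $p_j'=F_j(p_j)$ and $p'=F(p)$, both
starting from $0$. Since $p_j$ is strictly increasing and $\int_0^ap_j\ge K$, we
have $\hat p<p_j(a)<\lambda_j$. Hence $\int_0^{\hat p}\dif z/F_j(z)\le a$.

For $s\ge0$ let $G_j(s)=z/F_j(z)$, evaluated at $z=\hat pe^{-s}$, and let
$G=\max_jG_j$. Then $\int_0^\infty G_j\le a$. Moreover $G_j$ is decreasing,
because $F_j(z)/z=r_j/z+m_j-z$ decreases in $z$. Therefore
\begin{equation}\label{G}
sG_j(s)\le a,\qquad\int_{s'}^{s}G_j\le a\Big(1-\frac{s'}s\Big),
\qquad0<s'\le s .
\end{equation}
As $\int_0^{B(0)}p=a\hat p$, a change of variables gives
\begin{equation}\label{Bint}
B(0)-a=\int_0^{B(0)}\Big(1-\frac p{\hat p}\Big)\dif y
\le\int_0^{\hat p}\Big(1-\frac z{\hat p}\Big)\frac{\dif z}{F(z)}
=\int_0^\infty(1-e^{-s})G(s)\dif s .
\end{equation}
We split the last integral at $1$ and at $T=2+\log H$, noting that
$3\le T\le3\log H$.

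By \eqref{G} and $1-e^{-s}\le s$, the part over $[0,1]$ is at most $a$.

As in the proof of Lemma \ref{split}(i), there are
$1=s_0\le s_1\le\dots\le s_N=T$ such that $G$ equals a single $G_j$ on each
$[s_{n-1},s_n]$. By \eqref{G} and the inequality of arithmetic and geometric
means, the part over $[1,T]$ is at most
\[
a\sum_{n=1}^N\Big(1-\frac{s_{n-1}}{s_n}\Big)\le a\Phi_N(\log T)
\le a\big(\Phi_N(\log\log H)+\log3\big).
\]

For the remaining part we first show that $\hat p\le3Har_j$ for every $j$. We
have $\lambda_j/\nu_j\le2+m_j^2/r_j\le2+2H\le3H$. If $\lambda_ja\ge1$, then
$\hat p<\lambda_j\le a\lambda_j^2=ar_j\lambda_j/\nu_j\le 3Har_j$. If
$\lambda_ja<1$, then $m_ja<1$, and $p_j'\le r_j+m_jp_j$ gives
$\hat p<p_j(a)\le e\,ar_j\le 3Har_j$.

For $0\le z\le\hat pe^{-T}$ we have $z\le e^{-3}\lambda_j$, so
$F_j(z)\ge(1-e^{-3})r_j$. The part over $[T,\infty)$ is thus at most
\[
\frac{\hat pe^{-T}}{(1-e^{-3})\min_jr_j}\le\frac{3a}{e^2(1-e^{-3})}<\frac a2 .
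\]
Substituting in \eqref{Bint} and using $2+\log3+\frac12<4$ finishes the proof.
\done

\pf{Lemma \ref{lower}}
(i) Subtract \eqref{hjb} at $0$ from \eqref{hjb} at $y$ to obtain
\[
\bar l(1-u_i(y))^+=\int_0^y\Big(\delta_iu_i-\sum_jq_{ij}u_j\Big)\dif x
-\Big[\frac{\sigma_i^2}2u_i'+\mu_iu_i\Big]_0^y .
\]
By the mean value theorem, some $y\in[R,R+1]$ has $|u_i'(y)|\le k$. Since
$0\le u_j\le k$ and $u_i'(0)\le0$, the right side at this $y$ is bounded above
independently of $\bar l$. As $u_i$ is nonincreasing, $w_i\ge-O(1/\bar l)$ on
$[0,R]$.

(ii) Since $u_i'\le0$, equation \eqref{ode} gives
\[
w_i''+m_iw_i'-(r_i+\theta_i)w_i+\sum_{j\ne i}\theta_{ij}w_j\le r_i,
\qquad x\ne b_i .
\]
Fix $\epsilon>0$. For large $\bar l$ we have $w_i\ge-\epsilon$ and
$w_j\ge f_j-\epsilon$ on $[0,R]$. Then $\Delta=w_i-g+\epsilon$ is $C^1$, is
nonnegative at $0$ and $R$, and satisfies
$\Delta''+m_i\Delta'-(r_i+\theta_i)\Delta\le0$ off a finite set. Near a negative
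interior minimum it would be strictly concave, which is impossible. So
$w_i\ge g-\epsilon$ on $[0,R]$. Part (i) covers $x>R$.

(iii) For $R<a_i$, let $g$ solve $g''+m_ig'-(r_i+\theta_i)g=r_i$ with
$g(R)=g'(R)=0$. If $q_i=0$, then $1+g$ solves \eqref{alone} with $a=R$. In that
case $g(0)<k-1$, and for $R$ close to $a_i$ the extension of $g$ by $0$ is
uniformly within $\epsilon/2$ of $\phi_i-1$. Fix such an $R$. By continuous
dependence on $q_i$, we still have $g(0)<k-1$ and $g\ge\phi_i-1-\epsilon$ for
small $q_i$. Now apply (ii) with $f_j=0$. \done

\pf{Lemma \ref{relay}}
Let $\eta=\underline w_j(z)\in[0,k-1]$. Monotonicity and Lemma \ref{lower}(i)
give $w_j\succeq f_j:=\eta I\{x\le z\}$. Take $f_n=0$ for the remaining regimes.
Put $\omega=r_i+\theta_i\in[1,2]$, and let $\alpha,\beta>0$ satisfy
$\alpha-\beta=m_i$ and $\alpha\beta=\omega$. Then $\beta\le\omega/m_i\le1$. The
function
\[
h(x)=\begin{cases}
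1-\frac{\alpha}{\alpha+\beta}e^{\beta(x-z)},&x\le z,\\[3pt]
\frac{\beta}{\alpha+\beta}e^{-\alpha(x-z)},&x\ge z,
\end{cases}
\]
is $C^1$, takes values in $(0,1)$, and satisfies
$h''+m_ih'-\omega h=-\omega I\{x\le z\}$ for $x\ne z$. So
$g=(\eta h-r_i)/\omega$ satisfies \eqref{sub} with equality. Also $g(0)\le k-1$,
and $g(R)\le0$ for large $R$. By Lemma \ref{lower}(ii),
\[
\underline w_i(z+t)\ge g(z+t)
=\frac{\eta e^{-\alpha t}}{\alpha(\alpha+\beta)}-\frac{r_i}\omega .
\]
The claim follows from $\alpha\le m_i+1$, $\alpha+\beta\le m_i+2$ and
$\omega\ge1$. \done

\subsection*{A.2 \ Proofs for Section \ref{sec4}}

\pf{Theorem \ref{sum}}
We use a maximum principle in several variables, in the spirit of
\cite{Korevaar}, with one variable for each regime. In case (i) let $s=1$ and
$z\ge0$. In case (ii) let $s=(2-k)^{-1/2}$ and $z=0$. Put $J=\{j:b_j>z\}$. We may
assume that $J$ is nonempty and that $a_j<\infty$ for $j\in J$.

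Fix $\gamma\in(0,1)$. For $i\in\mathcal S$ and $x_j\in[0,a_j]$, $j\in J$, set
\[
y=z+s\sum_{j\in J}x_j,\qquad
\Psi=\log u_i(y)-\gamma\sum_{j\in J}v_j(x_j).
\]
It suffices to prove that $\Psi\le(1-\gamma)K$. Indeed, taking $x_j=a_j$ and
letting $\gamma\uparrow1$ then gives $u_i(z+s\sum_Ja_j)\le1$, and so
$b_i\le z+s\sum_Ja_j$ by Lemma \ref{unique}.

Suppose that the maximum of $\Psi$ over $i$ and $(x_j)$ exceeds $(1-\gamma)K$,
and consider a maximizer. Since $\log u_i\le K$, $v_j\ge0$ and $v_j(0)=K$, every
$x_j$ is positive. Also $u_i(y)=\max_ju_j(y)>1$. Hence $b_i>y\ge z$, and so
$i\in J$.

We now vary only the coordinate $x=x_i\le y$. Put $P=-(\log u_i)'(y)\ge0$ and
$p=-v_i'(x)$, so that $\partial_x\Psi=\gamma p-sP$. This derivative vanishes if
$x<a_i$. If $x=a_i$, it is nonnegative and $p=0$, so it vanishes again. In both
cases $sP=\gamma p$ and the left second derivative of $\Psi$ is nonpositive.
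Lemma \ref{key} and \eqref{scale} give
\[
s^2F_i(y,P)\le\gamma F_i(x,p)<F_i(x,sP).
\]
The quadratic terms cancel, leaving
\begin{equation}\label{contra}
s^2\big(r_i(y)+m_i(y)P\big)<r_i(x)+s\,m_i(x)P .
\end{equation}
In case (i) this contradicts Condition M.

In case (ii), each $r_n$ is nondecreasing, $m_n'\ge-r_n$ and $m_n(0)\ge0$. Hence
\begin{equation}\label{mr}
m_n(t)\ge m_n(t')-(t-t')r_n(t),\qquad m_n(t)+tr_n(t)\ge0,\qquad0\le t'\le t .
\end{equation}
We claim that $yP\le k-1$. Let $\kappa=(k-u_i(y))/y$, so that
$0\le\kappa y<k-1<1$. The functions $u_n(t)-(k-\kappa t)$ are nonpositive at
$t=0$ and $t=y$. Suppose that they have a positive maximum over $(t,n)$ with
$0<t<y$. There $u_n(t)=\max_ju_j(t)>1$ and $u_n'(t)=-\kappa$, so Lemma \ref{key}
and \eqref{mr} give
\[
0\ge u_n''(t)\ge r_n(t)u_n(t)+\kappa m_n(t)\ge r_n(t)(u_n(t)-\kappa t)>0 .
\]
This is impossible. Thus $u_i(t)\le k-\kappa t$ on $[0,y]$, with equality at
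$y$. It follows that $P\le-u_i'(y)\le\kappa$, which proves the claim.

By the claim and \eqref{mr},
\begin{align*}
r_i(y)+m_i(y)P&\ge r_i(y)(1-yP)+\big(m_i(x)+xr_i(y)\big)P\\
&\ge(2-k)r_i(x)+\big(m_i(x)+xr_i(x)\big)P .
\end{align*}
The last bracket is nonnegative and $s\ge1$. Multiplying by $s^2=1/(2-k)$
therefore contradicts \eqref{contra}. \done

\medskip
The next two proofs construct Brownian regimes. For a given $\delta_j$, any
constants $r_j>0$, $m_j\ge0$ and $\theta_{jn}\ge0$ are realized by
\[
\sigma_j^2=2\delta_j/r_j,\qquad \mu_j=\delta_jm_j/r_j,\qquad
q_{jn}=\delta_j\theta_{jn}/r_j .
\]
A regime with constants $(r,m)$ has barrier $a$ exactly when $Z(a)=k$, where
$Z''=mZ'+rZ$, $Z(0)=1$ and $Z'(0)=0$. For $m>0$,
\[
Z(a)-1=r\int_0^a\frac{e^{m(a-y)}-1}{m}Z(y)\dif y .
\]
So $Z(a)$ runs continuously from $1$ to $\infty$ as $r$ runs over $(0,\infty)$.
Any pair $m,a>0$ is therefore obtained from some $r$. Since $1\le Z\le k$ on
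$[0,a]$, this $r$ satisfies
\begin{equation}\label{r1}
\frac{k-1}k\le r\,\frac{e^{ma}-1-ma}{m^2}\le k-1 .
\end{equation}
In particular,
\begin{equation}\label{r2}
\frac{k-1}k\,m^2e^{-ma}\le r\le2(k-1)m^2e^{-ma}\qquad\text{if }ma\ge2 .
\end{equation}

\pf{Theorem \ref{sharp}}
(i) Choose $t_n\in(0,a_n)$ with $\sum_n(a_n-t_n)<\epsilon$, and put
$z_n=t_1+\dots+t_n$. We choose the regimes, together with their rows of $Q$, one
at a time. We arrange that $\underline w_n(z_n)\ge\eta_n$ for a constant
$\eta_n>0$ that does not depend on the later choices.

Take any first regime with $m_1>0$ and barrier $a_1$. As $\phi_1(t_1)>1$, Lemma
\ref{lower}(iii) provides $\eta_1$ once the rates $q_{1j}>0$ are small enough.
For $n\ge2$ set
\begin{equation}\label{rates}
\theta_{n,n-1}=1,\qquad\theta_{nj}=\frac1{2N}\quad(j\ne n-1,n).
\end{equation}
Take $m_n=m$ large, and choose $r_n$ so that the barrier is $a_n$. By \eqref{r2},
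Lemma \ref{relay} applies and gives
\[
\underline w_n(z_n)\ge\eta_n:=\eta_{n-1}\frac{e^{-(m+1)t_n}}{(m+2)^2}
-2(k-1)m^2e^{-ma_n}.
\]
This is positive for large $m$, because $t_n<a_n$.

(ii) Choose regimes with positive drifts and the given barriers. Let $\tilde r$,
$\tilde m$ and $\tilde\ell$ be the arithmetic means of the $r_j$, $m_j$ and
$\ell_j$, and let $\tilde a$ be the barrier for $(\tilde r,\tilde m)$. By
\eqref{r1}, $\tilde r\tilde m\tilde a^3\le6(k-1)$. Also $\tilde r\ge r_1/N$ and
$\tilde m\ge m_2/N$. So we may keep regime 1 fixed and take $m_2$ so large that
$\tilde a<\epsilon$.

Now let $\theta_{ij}=\theta$ for all $i\ne j$. In the sense of distributions on
$(0,\infty)$,
\[
u_i''+m_iu_i'+\ell_i\big((1-u_i)^+\big)'-r_iu_i+\theta\sum_j(u_j-u_i)=0 .
\]
By Helly's theorem, the $u_i$ converge pointwise along some sequence
$\theta\to\infty$. Dividing the equations by $\theta$ shows that the limits agree
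almost everywhere with one nonincreasing function $u$, where $0\le u\le k$.
Averaging the equations over $i$ removes the last term, and so
\[
u''+\tilde mu'+\tilde\ell\big((1-u)^+\big)'-\tilde ru=0 .
\]
Hence $u$ may be taken to be $C^1$. By monotonicity, all the limits equal $u$
everywhere on $(0,\infty)$.

Suppose that $u(x)\ge1$. Then $p(y)=-(\log u)'(x-y)$ solves
$p'=\tilde r+\tilde mp-p^2$ on $[0,x)$, with $p(0)\ge0$ and $\int_0^xp\le K$. This
forces $x\le\tilde a$. Thus $u(\epsilon)<1$, and $\max_ib_i<\epsilon$ far enough
along the sequence. \done

\pf{Theorem \ref{law}}
The upper bound follows from Lemmas \ref{envelope} and \ref{loglog}.

For the lower bound, fix $M=M(k)\ge20$ such that $2(k-1)m^2e^{-m}\le\frac12$ for
$m\ge M$. Put $L=\log\log H-\log(2M)$. Since
$\Phi_N(\log\log H)\le\min\{N,\log\log H\}$, enlarging $A_k$ allows us to assume
that
\[
N\ge2,\qquad L\ge2\log2,\qquad \sqrt H\ge\frac k{2(k-1)} .
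\]
Define
\[
n=\min\{N,\lfloor e^{L/2}\rfloor\},\qquad
\tau=\frac{L-2\log n}n\ge0,\qquad
m_j=Mj^2e^{\tau j}\quad(1\le j\le n).
\]
Put $m_j=m_1$ for $j>n$, and choose each $r_j$ so that $a_j=1$. Use the rates
\eqref{rates} in rows $2,\dots,N$ and any positive rates in row 1. Since
$m_j\le m_n=\frac12\log H$, \eqref{r2} gives
\[
\frac{\mu_j^2}{\delta_j\sigma_j^2}=\frac{m_j^2}{2r_j}
\le\frac{k\sqrt H}{2(k-1)}\le H .
\]

For $2\le j\le n$ let
\[
t_j=1-\frac{m_{j-1}}{m_j}-\frac{5\log m_j}{m_j}.
\]
We have $1-m_{j-1}/m_j\ge1/j$ and
$5\log m_j/m_j\le\log(20j^2)/(4j^2)\le1/j$. Hence $0\le t_j\le1$. We claim that
\[
\underline w_j(t_2+\dots+t_j)\ge(k-1)e^{-m_j},\qquad1\le j\le n .
\]
For $j=1$ this holds because $w_1(0)=k-1$. If it holds for $j-1$, then by Lemma
\ref{relay} and \eqref{r2} the left side is at least
\[
(k-1)e^{-m_j}\Big(\frac{m_j^5}{e(m_j+2)^2}-2m_j^2\Big).
\]
The bracket exceeds $1$ for $m_j\ge20$, which proves the claim.

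So $b_n>t_2+\dots+t_n$ for large $\bar l$. Since
$\sum_{j\ge2}\log(20j^2)/(4j^2)<1$,
\begin{align*}
\sum_{j=2}^nt_j&\ge\sum_{j=1}^n\Big(1-e^{-\tau}\Big(1-\frac1j\Big)^2\Big)-2\\
&\ge n(1-e^{-\tau})+2e^{-\tau}\log n-4\ \ge\ \Phi_n(L)-4 .
\end{align*}
The last step bounds the concave function $\Phi_n$ by its tangent at $\tau n$.

If $n<N$, then $2n\ge e^{L/2}$, and so
\[
\Phi_n(L)\ge L-\frac{L^2}{2n}\ge L-L^2e^{-L/2}\ge\Phi_N(L)-3 .
\]
In all cases
$\Gamma(N,H)\ge\Phi_N(L)-7\ge\Phi_N(\log\log H)-7-\log(2M)$. \done

\pf{Theorem \ref{iff}}
We have $a_j=Z_j^{-1}(k)$ and $\phi_j(x)=Z_j(a_j-x)$ on $[0,a_j]$, where
\[
Z_j(y)=\frac{\nu_je^{\lambda_jy}+\lambda_je^{-\nu_jy}}{\lambda_j+\nu_j}.
\]

(b)$\Rightarrow$(c). If regime $n$ has the largest barrier for all $k$, then
$Z_n\le Z_j$ on $[0,\infty)$ for every $j$. As $Z_j(y)=1+r_jy^2/2+O(y^3)$ near
$0$, we get $r_n\le r_j$. Letting $y\to\infty$ gives $\lambda_n\le\lambda_j$.

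(c)$\Rightarrow$(a). Let $n$ be the minimizing regime. The affine function
$F_j-F_n$ is nonnegative at $0$ and at $\lambda_n$. So $F=F_n$ on
$[0,\lambda_*]$ and $B(0)=a_n$. Now apply Lemma \ref{envelope}.

(a)$\Rightarrow$(b). Suppose that (b) fails. The sets
$\{k:a_j(k)=\max_na_n(k)\}$ are closed in $(1,\infty)$ and cover it, and none of
them is the whole interval. By connectedness, for some $k$ two regimes with
different pairs $(r_j,m_j)$ share the largest barrier $a$. Call them 1 and 2.

We first show that $Z_1\ne Z_2$ throughout $(0,a)$. Otherwise, by Rolle's
theorem, the increasing functions $p_j=Z_j'/Z_j$ agree at two positive points as
well as at $0$. Their inverses $z\mapsto\int_0^z\dif p/F_j(p)$ then agree at three
points, so $F_1=F_2$ at two points. As $F_1-F_2$ is affine, this gives
$(r_1,m_1)=(r_2,m_2)$, a contradiction. We may therefore assume that
$\phi_1>\phi_2$ on $(0,a)$.

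Let $\theta_{21}=\theta_2=1$ and $\mathcal Lg=g''+m_2g'-(r_2+1)g$. Write the
characteristic roots of $\mathcal L$ as $-\alpha<0<\beta$. If $g(R)=g'(R)=0$,
then
\begin{equation}\label{cauchy}
g(x)=\int_x^R\frac{e^{\alpha(y-x)}-e^{-\beta(y-x)}}{\alpha+\beta}\,
\mathcal Lg(y)\dif y,\qquad x\le R,
\end{equation}
and the kernel is positive for $y>x$. For $\epsilon\ge0$, let $g_\epsilon$ solve
\[
\mathcal Lg_\epsilon=r_2-(\phi_1-1-\epsilon),\qquad
g_\epsilon(a+\epsilon)=g_\epsilon'(a+\epsilon)=0 .
\]
On $(0,a)$ we have $\mathcal L(g_0-\phi_2+1)=\phi_2-\phi_1<0$. So $g_0(0)<k-1$ by
\eqref{cauchy}, and by continuity $g_\epsilon(0)<k-1$ for some $\epsilon>0$. On
$[a,a+\epsilon]$ we have $\mathcal Lg_\epsilon=r_2+\epsilon>0$, so
$g_\epsilon(a)>0$.

By Lemma \ref{lower}(iii), we can choose the rates $q_{1j}>0$ so small that
$w_1\succeq\phi_1-1-\epsilon$. The remaining rows of $Q$ are arbitrary. Lemma
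\ref{lower}(ii) gives $w_2\succeq g_\epsilon$. Hence $b_2>a$ for large $\bar l$,
and (a) fails. \done

\pf{Theorem \ref{cap}}
Lemmas \ref{envelope} and \ref{split}(i) give $\max_ib_i\le\sum_jB_j(\rho_*)$. By
\eqref{Bj} and Lemma \ref{split}(ii), $B_j(\rho_*)\le a_j$ and
$\rho_*B_j(\rho_*)\le\rho_jb_j^\circ$. This proves the bound.

For the second assertion take $\bar l=1$, $\delta_1=\delta_2=\delta\in(0,1)$ and
\[
(\mu_1,\sigma_1^2,q_{12})=(0,2\delta,\delta),\qquad
(\mu_2,\sigma_2^2,q_{21})=(2,2,1).
\]
Then $b_1^\circ\le a_1=\operatorname{arcosh}k$. Also $\rho_2>1$, so
$b_2^\circ\le K$. It remains to show that $b_2\to\infty$ as $\delta\to0$.

Let $\chi=e^{-2\delta x}$ and $\Delta=u_1-\chi$. Wherever $\Delta<0$ we have
$x>b_1$, and \eqref{ode} gives
\[
\Delta''-\Delta'/\delta-2\Delta=-u_2-4\delta^2\chi<0 .
\]
So $\Delta$ has no negative minimum. Since $\Delta(0)>0$ and $\Delta(\infty)=0$,
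we get $u_1\ge\chi$. It follows from \eqref{ode} that
$u_2''+2u_2'-(1+\delta)u_2\le-\chi$ for $x\ne b_2$. The function
\[
g=\frac{\chi}{1+5\delta}+(k-1)e^{-3x}
\]
satisfies the reverse inequality, with $g(0)\le k$ and $g(\infty)=0$. The maximum
principle gives $u_2\ge g$. For each fixed $x$,
$g(x)\to1+(k-1)e^{-3x}>1$ as $\delta\to0$. Hence $b_2\to\infty$. \done

\pf{Theorem \ref{none}}
Take $\mu_1=\mu_2=0$ and $\delta_1=\delta_2=1$. Let $\sigma_1$ be the constant for
which $a_1=4$. By parts (i) and (iii) of Lemma \ref{lower}, there are $q_{12}>0$
and $\eta>0$ such that $w_1\succeq f:=\eta I\{x\le3\}$, however regime 2 is
chosen.

Let $q=q_{21}=2R/\eta$. Choose a smooth nondecreasing $\sigma_2$ that equals a
large constant $\Sigma$ on $[2,\infty)$, and that equals on $[0,1]$ the constant
for which $a_2=1$. This is possible because the barrier depends only on the
coefficients below it. For $i=2$, inequality \eqref{sub} reads
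\begin{equation}\label{flux}
\tfrac12(\sigma_2^2g')'-(1+q)g+qf\ge1 .
\end{equation}
Let $\psi$ be continuous, zero on $[0,2]$ and affine on $[2,3]$ and on $[3,R]$,
with $\psi(3)=2(R-3)$ and $\psi(R)=0$. Put
\[
g(x)=\frac2{\Sigma^2}\int_x^R\psi(y)\dif y .
\]
Then $\frac12\sigma_2^2g'=-\psi$ on $[0,R]$. On the three intervals,
$-\psi'+qf$ equals $2R$, $6$ and $2$ respectively. For large $\Sigma$ we have
$g\le\min\{k-1,1/(1+q)\}$, so \eqref{flux} holds and Lemma \ref{lower}(ii)
applies. Since $g(R-1)>0$, we obtain $b_2>R-1$ for large $\bar l$. \done

\end{document}
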